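# A Mermin–Wagner Bound for Bayesian Hamiltonian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steady states fix a Hamiltonian only up to scale, and Bayesian Hamiltonian learning supplies that scale through a prior on the couplings and control fields. On a lattice the scale can also drift from place to place. We determine what this costs for smooth, bounded product priors of width at least $\sigma$, with local couplings bounded away from zero. Given $N\ge\sigma^{-2}$ copies of uniformly gapped ground states on a large $D$-dimensional lattice, every protocol has mean squared error per site at least of order $\sigma/\sqrt N$ for $D=1$, $\log(2N\sigma^2)/N$ for $D=2$, and $1/N$ for $D\ge3$. Adaptive controls and entangled measurements are allowed. For arbitrary steady states, with no gap assumption, a worst-case violation $\delta\le\sigma$ of the local stationarity equations forces mean squared error at least of order $(\sigma^2\delta^D)^{2/(D+2)}$. One estimator attains both bounds when small patches are well conditioned, fluctuations are normal, and one parameter per site is calibrated to accuracy $O(\sigma)$. We verify the first two conditions for nearest-neighbour Hamiltonians with no weak bonds under strong on-site controls. Finally, without a prior, an $n$-site Ising ring in a strong transverse field is determined up to scale by its ground state, yet needs $\Omega(n^3/\varepsilon)$ copies for infidelity $\varepsilon$.

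## I. Introduction

Learning a Hamiltonian from its steady states requires no timed evolution and reduces to linear algebra [2,3]. The equations are homogeneous, however, so the energy scale must come from elsewhere. Evans, Harper and Flammia [1] obtain it from prior information, including the calibration of control fields. They leave open both lower bounds and the sample complexity of Bayesian estimation. In discussing their Fig. 3, they anticipate that the error should fall at the central-limit rate.

On a lattice there is reason to doubt this. Qi and Ranard [2] observed that a slowly modulated Hamiltonian nearly solves the equations for the original one. Bairey et al. [4], joining reconstructed patches of a dissipative chain, found that the scale performs a random walk, and expected a linear number of copies to suffice.

The closest lower bound is announced in a report by Senge [5], where it is listed as a numerically checked claim. It states that learning the normalised weights of a gapped chain from its ground state takes a number of copies linear in the length. Farajollahpour [6] treats the global scale as a frozen mode of a fixed finite system. By contrast, lattice Gibbs states at a known, fixed temperature allow learning from logarithmically many copies [7,8], and timed evolution measures the scale directly [9].

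These statements do not say how much a prior or a calibrated control can repair, how the answer depends on dimension, or what preparation errors do. We answer these questions with lower bounds, and with an estimator that matches them under explicit conditions. We also give an identifiable chain whose cost is cubic in its length.

The dependence on dimension is familiar from the Mermin–Wagner theorem [10], whose double commutator we borrow, and from classical estimation with relative measurements [11]. The main step here is to show that, as far as the local scale is concerned, arbitrary quantum measurements of gapped ground states are no better than relative measurements between neighbours.

Section II presents the results and Section III discusses their limits. The appendices contain formal statements and proofs.

### A. Problem statement

Place one qubit on each site of $\mathbb Z_L^D$, with $L\ge3$ and $n=L^D$. For a bond $e=(r,r')$ in a positive coordinate direction, let $(\nabla f)_e=f_{r'}-f_r$. The Laplacian $\mathcal L=\nabla^{\mathrm T}\nabla$ has eigenvalues $\omega(k)=\sum_{i}4\sin^2(k_i/2)$, where $k$ runs over the $n$ lattice momenta.

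Each site carries an unknown vector $x_r\in\mathbb R^p$, made up of its couplings $c_r$ and any control amplitudes. Each experimental setting $u$, from a finite set, produces a Hamiltonian

$$H_u(x)=\sum_r h_{u,r}(x_r).$$

The maps $h_{u,r}$ are known, linear and uniformly bounded, and their values act within distance $R$ of $r$. This includes the settings $H_0+V_i$ of Ref. [1] for local terms. For a function $f$ on the lattice, $fx$ denotes $(f_rx_r)_r$.

We make the following assumption on the prior.

**(P)** The entries of $x$ are independent. Each has a $C^1$ density $\pi$ with Fisher information $\int\pi'^2/\pi\le\sigma^{-2}$. On the support, $\|x_r\|_\infty\le1$ and $\|c_r\|\ge b>0$.

Thus no parameter is known much better than $\sigma$, and necessarily $\sigma\le1$. An example is a $\cos^2$ bump of half-width $\pi\sigma$. Narrow Gaussian priors are treated after Theorem 1. Our figure of merit is

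$$\mathrm{MSE}=\frac1n\sum_r\mathbb E\|\hat c_r-c_r\|^2,$$

averaged over the prior and the outcomes.

A state $\rho$ is *$\delta$-steady* for $H$ if $|\mathrm{Tr}(\rho[P,H])|\le\delta$ for every Pauli operator $P$ supported in a ball of fixed radius $R_0$. This is the property used in the proof of Theorem 2 of Ref. [1]. It is weaker than the trace-norm hypothesis stated there.

The symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide factors that depend on the constants in the hypotheses, but never on $n,N,\sigma,\delta$ or $\varepsilon$. Unlabelled vector norms are Euclidean.

## II. Results

### A. Summary of main results

Two quantities govern the error:

$$G(N)=\frac1n\sum_k\frac1{\sigma^{-2}+N\omega(k)},\qquad S(\delta)=\frac{\sigma^2}{n}+\bigl(\sigma^2\delta^D\bigr)^{2/(D+2)}.\tag{1}$$

Under (P), the first is a lower bound for $N$ copies of gapped ground states. The second is a lower bound for worst-case $\delta$-steady states. In the control-field model of Section II E, the optimal error is $\Theta(G+S)$ for $N\ge\sigma^{-2}$ and $\delta\le\sigma$.

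To evaluate $G$, assume $N\ge\sigma^{-2}$ and put $\xi=\min(L,\sigma\sqrt N)$. Since $\omega(k)\asymp|k|^2$ on $[-\pi,\pi]^D$, the nonzero momenta contribute an amount comparable to $N^{-1}\int d^Dk/(\xi^{-2}+|k|^2)$. Apart from the common floor $\sigma^2/n$, the orders are:

| Dimension | $G(N)$ | $S(\delta)$ |
|---|---|---|
| $1$ | $\min(\sigma/\sqrt N,\ n/N)$ | $\sigma^{4/3}\delta^{2/3}$ |
| $2$ | $\log(2\xi)/N$ | $\sigma\delta$ |
| $D\ge3$ | $1/N$ | $(\sigma^2\delta^D)^{2/(D+2)}$ |

### B. Sampling errors

Suppose every $H_u(x)$ allowed by the prior has a unique ground state with energy gap at least $\gamma$. Theorem 1 shows that any protocol using $N$ copies of these states has

$$\mathrm{MSE}\gtrsim G(N).$$

The constant does not depend on the number of settings. The reason is that a uniform rescaling leaves every ground state unchanged, and a rescaling with momentum $k$ contributes Fisher information only $O(\omega(k))$ per copy.

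On a long chain, the root mean squared error therefore falls no faster than $N^{-1/4}$. Better calibration improves the prefactor, but for any fixed $\sigma>0$ the central-limit rate is unattainable in one and two dimensions.

### C. State preparation errors

Now take any rule for producing steady states, such as eigenstates, infinite-time averages or Gibbs states. Theorem 2 perturbs the rule so that its outputs remain $\delta$-steady, while

$$\mathrm{MSE}\gtrsim S(\delta)$$

even with unlimited copies. It assumes only (P) and $\delta\le\sigma$. For Gibbs states, the perturbation is a weakly nonuniform temperature.

On a large lattice the root mean squared error is thus at least of order $\delta^{D/(D+2)}$ at fixed $\sigma$. In no dimension is there a guarantee that is linear in $\delta$ and uniform in the system size.

### D. An estimator that attains both bounds

For the upper bound we assume (P) and four further conditions on the prior and the supplied states $\rho_u$.

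- **(U0) Calibration.** One entry $x_{r,1}$ at each site lies in $[b,1]$ and has prior variance $O(\sigma^2)$.
- **(U1) Stationarity.** There are $O(1)$ settings, and $\rho_u$ is $\delta$-steady for $H_u(x)$.
- **(U2) Patch gap.** Each bond $e=(r,r')$ has a known list of pairs $(u,P)$, with $P$ a Pauli operator within distance $R_0$ of $r$. The commutators $[P,H_u(x)]$ depend only on a set $I_e$ of $O(1)$ entries of $x$, which includes $x_r$ and $x_{r'}$. Define $A_e$ on $\mathbb R^{I_e}$ by $(A_ey)_{u,P}=\mathrm{Tr}(i[P,H_u(y)]\rho_u)$. The second smallest eigenvalue of $A_e^{\mathrm T}A_e$ is at least $\Delta_0>0$.
- **(U3) Normal fluctuations.** If each Hermitian $O_r$ acts within distance $R_0+2R$ of $r$, then $\mathrm{Var}_{\rho_u}(\sum_rO_r)\lesssim\sum_r\|O_r\|^2$.

Condition (U2) is the local recovery condition of Ref. [3]. Condition (U3) holds for gapped ground states by Lemma 1.

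The estimator joins patches as in Ref. [4], but relies on the prior beyond a length $\sqrt\tau$. Write $\theta_r=\log x_{r,1}$, $\bar\theta=\mathbb E\theta$ and $\ell=(\sigma/\delta)^{2/(D+2)}$, with $\ell=\infty$ when $\delta=0$.

> **Algorithm 1.**
> 1. Estimate every $A_e$ with single-qubit Pauli measurements.
> 2. From its least right singular vector, obtain estimates $Y_e$ of $(\nabla\theta)_e$ and $\hat y_r$ of $x_r/x_{r,1}$, using the cutoff in Appendix C.
> 3. With $\tau=\min(N\sigma^2,\ell^2)$, compute
> $$\hat\theta=e^{-\tau\mathcal L}\bar\theta+\int_0^\tau e^{-s\mathcal L}\nabla^{\mathrm T}Y\,ds.$$
> 4. Clip $\hat\theta_r$ to $[\log b,0]$ and return $\hat x_r=e^{\hat\theta_r}\hat y_r$.

Theorem 3 shows that $\mathrm{MSE}\lesssim G(N)+S(\delta)$ for $N\ge\sigma^{-2}$ and $\delta\le\sigma$.

### E. Using on-site control fields

Let $H(c)$ be a general nearest-neighbour Hamiltonian. The vector $c_r$ contains the three fields at $r$ and the nine Pauli couplings on each outgoing bond. All lie in $[-1,1]$, and the couplings on each bond have norm at least $b$, where $b\le1/2$. Apply controls with unknown gains $v_r\in[1/2,1]$:

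$$H_u(x)=H(c)-\Omega\sum_rv_rP_{u,r},\qquad P_{u,r}\in\{\pm X_r,\pm Y_r,\pm Z_r\}.\tag{2}$$

Colour the lattice with $O(1)$ colours so that sites within distance two have different colours. The settings assign one of the six signed axes to each colour, in all possible ways.

For a sufficiently large constant $\Omega$, Theorem 4 verifies the energy gap, (U2) and (U3). Suppose also that the prior obeys (P), with $\mathrm{Var}(v_r)=O(\sigma^2)$. For $\sigma^2/n\ll\varepsilon\ll\sigma^2$, the number of ground-state copies needed for $\mathrm{MSE}\le\varepsilon$ is then

$$N\asymp\begin{cases}\sigma^2\varepsilon^{-2},&D=1,\\ \varepsilon^{-1}\log(\sigma^2/\varepsilon),&D=2,\\ \varepsilon^{-1},&D\ge3.\end{cases}$$

In this range the prior makes the cost independent of $n$.

### F. Example: transverse-field Ising Hamiltonian

Without a prior or a patch gap, a chain can be much harder than a linear bound suggests. On a ring, let

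$$H(w)=\sum_rw_rh_r,\qquad h_r=-Z_rZ_{r+1}-\tfrac g2(X_r+X_{r+1}),\tag{3}$$

with unknown $w\in[1/2,3/2]^n$ and a sufficiently large constant $g$. As in Ref. [1], we measure error by the infidelity $1-(\hat w\cdot w)^2/(\|\hat w\|^2\|w\|^2)$.

Theorem 5 shows that the ground state determines $w$ up to scale, but that infidelity $\varepsilon\le1/16$ requires $\Omega(n^3/\varepsilon)$ copies. This order is attained near uniform weights as $\varepsilon\to0$. The extra factor $n^2$ comes from the known conservation of the energy current [15], which cancels the leading response to a slow modulation.

## III. Discussion

Under our hypotheses, the error of steady-state learning is governed by the local energy scale. The data determine its short-wavelength components, and the prior must supply the rest.

The results have three limits. First, the sampling bound concerns gapped ground states. A Gibbs state promised to have uniform temperature can evade it [7,8]. Second, the preparation bound is a worst-case statement about locally steady states, and is not claimed under a trace-norm promise. Third, Algorithm 1 is a different estimator from the one in Ref. [1], which obeys our lower bounds but need not attain them.

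It remains open to find the sampling rate for gapless ground states and for dissipative steady states. It would also be useful to know whether the cubic upper bound for the Ising ring holds on a neighbourhood whose size is independent of $n$.

## Appendix A: Sample complexity lower bound

**Lemma 1.** Let $H=\sum_rh_r$ have bounded terms of bounded range, and a unique ground state $\psi$ with gap at least $\gamma$.

(a) If each Hermitian $O_r$ acts within a bounded distance of $r$, then $\mathrm{Var}_\psi(\sum_rO_r)\lesssim\gamma^{-1}\sum_r\|O_r\|^2$.

(b) For real $f$, put $H_f=\sum_rf_rh_r$. Let $\dot\psi$ be the derivative at $t=0$ of the ground state of $H+tH_f$, with the phase fixed by $\langle\psi|\dot\psi\rangle=0$. Then $4\|\dot\psi\|^2\le\kappa\|\nabla f\|^2$, where $\kappa=O(\gamma^{-3})$.

*Proof.* Let $|m\rangle$ be the excited states, with excitation energies $\epsilon_m\ge\gamma$. Every Hermitian $B$ satisfies the sum rule

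$$\langle[B,[H,B]]\rangle=2\sum_m\epsilon_m|\langle m|B|\psi\rangle|^2.\tag{A1}$$

The right side is at least $2\gamma\,\mathrm{Var}_\psi(B)$. For $B=\sum_rO_r$, the term $[O_r,[H,O_s]]$ vanishes unless $r$ and $s$ are within a bounded distance, and has norm $O(\|O_r\|\|O_s\|)$. This proves (a).

For (b), let $E_0$ be the ground energy and define

$$C_{rs}=\langle[h_r,[H,h_s]]\rangle=\langle h_r(H-E_0)h_s\rangle+\langle h_s(H-E_0)h_r\rangle.$$

The first expression shows that $C$ has bounded entries and bounded range. It also shows that the row sums vanish, because $\sum_s[H,h_s]=0$. The second shows that $C$ is real and symmetric. Hence

$$\langle[H_f,[H,H_f]]\rangle=-\frac12\sum_{r,s}C_{rs}(f_r-f_s)^2\lesssim\|\nabla f\|^2,$$

where each difference is expanded along a path of bounded length. First-order perturbation theory gives $\|\dot\psi\|^2=\sum_m|\langle m|H_f|\psi\rangle|^2/\epsilon_m^2$. Now use $\epsilon_m^{-2}\le\gamma^{-3}\epsilon_m$ and (A1). ∎

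A *protocol* alternates quantum operations that do not depend on $x$ with $N$ requests. Each request reads a setting $u$ from a classical register and returns one copy of the ground state $\psi_u(x)$. Quantum memory is unrestricted.

**Theorem 1.** Assume (P). Suppose that, for every $u$ and every $x$ in the support of the prior, $H_u(x)$ has a unique ground state with gap at least $\gamma$. Then every protocol satisfies, at every site $r$,

$$\mathbb E\|\hat c_r-c_r\|^2\ge\frac{b^2}{\max(p,\kappa)}\,G(N).$$

*Proof.* By clipping and finely rounding the estimate, we may assume finitely many outcomes $z$. Their probabilities $Q(z|x)$ are smooth near the support of the prior. Let $\partial_f=\sum_sf_s\,x_s\cdot\nabla_{x_s}$, the derivative along $t\mapsto e^{tf}x$.

*Information in the data.* Purify the protocol, keeping a record of each requested setting. Outcome probabilities then do not depend on the phases of the $\psi_u$, so we choose $\langle\psi_u|\dot\psi_u\rangle=0$. A request acts as

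$$\Psi=\sum_u|u\rangle|\chi_u\rangle\ \longmapsto\ \Psi'=\sum_u|u\rangle|\chi_u\rangle|\psi_u\rangle.$$

The cross terms in the derivative vanish, and Lemma 1 gives

$$\|\dot\Psi'\|^2=\|\dot\Psi\|^2+\sum_u\|\chi_u\|^2\|\dot\psi_u\|^2\le\|\dot\Psi\|^2+\tfrac\kappa4\|\nabla f\|^2.$$

The other operations preserve $\|\dot\Psi\|$. At the end, $Q(z|x)=\|\Pi_z\Psi\|^2$ for orthogonal projectors $\Pi_z$. Cauchy–Schwarz gives the usual bound [13]

$$\sum_{z:\,Q>0}\frac{(\partial_fQ)^2}{Q}\le4\|\dot\Psi\|^2\le N\kappa\|\nabla f\|^2.\tag{A2}$$

*Information in the prior.* Let $\pi_{s,a}$ be the density of $x_{s,a}$, and put

$$T_s=\sum_{a=1}^p\Bigl(1+x_{s,a}\frac{\pi_{s,a}'(x_{s,a})}{\pi_{s,a}(x_{s,a})}\Bigr).$$

All summands are independent. Each has mean $\int(x\pi_{s,a})'=0$ and variance at most $\sigma^{-2}$. Therefore

$$\mathbb E\Bigl(\sum_sf_sT_s\Bigr)^2\le p\,\sigma^{-2}\|f\|^2.\tag{A3}$$

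*Combining the two.* We follow the van Trees argument [12]. Set $T=\sum_sf_sT_s+\partial_f\log Q$. The last term has mean zero given $x$, so

$$\mathbb ET^2\le\max(p,\kappa)\,f^{\mathrm T}(\sigma^{-2}+N\mathcal L)f.$$

The joint density of $(x,z)$ times $T$ is the divergence of that density times the vector field $fx$. The prior has compact support, so integration by parts gives

$$\mathbb E\bigl[(\|\hat c_r\|-\|c_r\|)T\bigr]=\mathbb E\,\partial_f\|c_r\|=f_r\,\mathbb E\|c_r\|.$$

Choose $f=(\sigma^{-2}+N\mathcal L)^{-1}\mathbf e_r$, where $\mathbf e_r$ is the unit vector at $r$. Both $f_r$ and the quadratic form above equal $G(N)$. Cauchy–Schwarz now yields $b^2G^2\le\max(p,\kappa)\,G\;\mathbb E\|\hat c_r-c_r\|^2$. ∎

**Gaussian priors.** Suppose the gap and the bounds on $x$ hold on a box of half-width $\eta$ about the prior mean. Let the entries be independent Gaussians with standard deviations between $\sigma$ and $\eta/\sqrt{8\ln(4np)}$.

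Multiply each density by $\zeta^2$ and normalise. Here $0\le\zeta\le1$ is a smooth cutoff that equals one within $\eta/2$ of the mean, vanishes beyond $\eta$, and has $|\zeta'|\le4/\eta$. Each normalising constant is at least $1-1/(2np)$, so the Gaussian prior dominates half of the new prior. Each new Fisher information is at most $2(2\sigma^{-2}+128\eta^{-2})\lesssim\sigma^{-2}$. Thus $\mathrm{MSE}\gtrsim G(N)$ for the Gaussian prior too.

## Appendix B: Approximate steady states

Let $\rho$ commute with $H_u(x)$, and let $P$ act near $r$. Subtracting $f_rH_u(x)$ gives

$$\mathrm{Tr}\bigl(\rho[P,H_u(fx)]\bigr)=\sum_s(f_s-f_r)\,\mathrm{Tr}\bigl(\rho[P,h_{u,s}(x_s)]\bigr),\tag{B1}$$

and only $O(1)$ sites near $r$ contribute.

This identity limits what multiple input states can achieve. Let $A$ stack the local constraint matrices of $q$ steady states of $H(c)$, as in Ref. [1], with $\|c_r\|\asymp1$. Then $\|A(fc)\|^2\lesssim q\|\nabla f\|^2$. Taking $f$ in the span of the lowest sine and cosine shows that the spectral gap of $A^{\mathrm T}A$ is $O(q/L^2)$, whichever states are used.

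**Theorem 2.** Assume (P) and $0\le\delta\le\sigma$. For every $u$ and $y$, let $\rho_u(y)$ be a state that commutes with $H_u(y)$, chosen measurably. There is a random field $\phi$, independent of $x$ and with $\|\phi\|_\infty\le\ln2$, such that:

1. each $\rho_u(e^\phi x)$ is $\delta$-steady for $H_u(x)$;
2. every estimator using any number of copies of these states has $\mathrm{MSE}\gtrsim S(\delta)$.

*Proof.* Let $m=\min(L,\lceil\ell\rceil)$. Divide $\mathbb Z_L$ into intervals with lengths between $m$ and $2m$, and take their products as boxes. For $r$ in a box $B$, set $\lambda_r=\min(1,\mathrm{dist}(r,B^c)/m)$. If there is only one box, set $\lambda_r=1$. At least a fraction $2^{-D}$ of the sites have $\lambda_r\ge1/4$.

Give each box an independent uniform sign $t_B$, and define

$$\phi_r=t_B\,\eta\,\lambda_r,\qquad\eta=a\sigma m^{-D/2},$$

where $a>0$ is a small constant. With one box, $\nabla\phi=0$. Otherwise $m\ge\ell$, and $\|\nabla\phi\|_\infty\le2\eta/m\le2a\delta$. Apply (B1) at $x'=e^\phi x$ with $f=e^{-\phi}$. The result is $O(a\delta)$, which proves the first claim for small $a$.

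For the second claim, fix $r\in B$. Give the estimator all of $x'$ and the signs of the other boxes. The only relevant datum is then $x'_B$.

For $t\in[-1,1]$, let $\pi_t$ be the density of $(e^{t\eta\lambda_s}x_s)_{s\in B}$. A change of variables and (A3) give

$$\int|\partial_t\pi_t|=\eta\,\mathbb E\Bigl|\sum_{s\in B}\lambda_sT_s\Bigr|\le a\sqrt{p\,2^D}.$$

For small $a$ this is at most $1/2$. Hence $\|\pi_1-\pi_{-1}\|_1\le1$, and $\int\min(\pi_1,\pi_{-1})\ge1/2$.

Where both densities are positive, the two possible values of $c_r$ are $e^{\mp\eta\lambda_r}c'_r$. Both have norm at least $b$, so they are at least $2b\eta\lambda_r$ apart. The squared distances from any estimate to these two points sum to at least half their squared separation. Therefore

$$\mathbb E\|\hat c_r-c_r\|^2\ge\tfrac12b^2\eta^2\lambda_r^2.$$

Averaging over $r$ gives $\mathrm{MSE}\gtrsim\sigma^2m^{-D}$. The claim follows because $m\le\min(L,2\ell)$ and

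$$\sigma^2\ell^{-D}=\ell^2\delta^2=(\sigma^2\delta^D)^{2/(D+2)}\qquad(\delta>0).\tag{B2}$$

∎

At $\delta=0$ the field $\phi$ is constant. The floor $\sigma^2/n$ therefore applies, without a gap, to every preparation rule that is invariant under global rescaling.

## Appendix C: Analysis of the estimator

**Theorem 3.** Assume (P) and (U0), with $N\ge\sigma^{-2}$ and $0\le\delta\le\sigma$. Suppose the source supplies independent copies of states $\rho_u$ satisfying (U1)–(U3). The states may depend on $x$ and on additional randomness. Then Algorithm 1 uses at most $N$ copies and satisfies, at every site,

$$\mathbb E\|\hat x_r-x_r\|^2\lesssim G(N)+S(\delta).$$

*Proof.* We have $G\ge1/((1+4D)N)$ and $S\ge\delta^2$, and the output is bounded. We may therefore assume that $N$ exceeds a suitable constant and that $\delta$ is below one. In the first two steps we condition on $x$ and the states.

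*Measurements.* The entries of $A_e$ are expectations of bounded observables within distance $R_1=R_0+2R$ of $r$. Colour the lattice with $O(1)$ colours so that sites within distance $2R_1$ differ. Divide the copies equally among all settings and all assignments of a Pauli basis to each colour. Every required Pauli operator is measured in at least one of these $O(1)$ configurations.

Sample means give unbiased estimates $\hat A_e=A_e+E_e$. For deterministic matrices $W_e$, they satisfy

$$\mathbb E\|E_e\|^4\lesssim N^{-2},\qquad\mathbb E\Bigl(\sum_e\mathrm{Tr}(W_e^{\mathrm T}E_e)\Bigr)^2\lesssim\frac1N\sum_e\|W_e\|^2.\tag{C1}$$

The first bound holds for means of bounded independent variables. For the second, each copy contributes the measured value of a sum of local observables that are diagonal in its basis. Condition (U3) bounds the variance of that value.

*Local ratios.* Consider matrices $A$ of the shape of $A_e$, with norm at most a suitable constant and with the second eigenvalue of $A^{\mathrm T}A$ at least $\Delta_0/4$. Let $\mathcal K$ consist of those that annihilate some $y$ with $\|y\|_\infty\le1$ and $y_{r,1},y_{r',1}\ge b$. This set is compact.

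Near $\mathcal K$, the least right singular vector $y$ is unique up to scale, and

$$\Phi(A)=\bigl(\log(y_{r',1}/y_{r,1}),\ y_r/y_{r,1}\bigr)$$

is smooth. Multiply $\Phi$ by a smooth cutoff equal to one on $\mathcal K$. This defines it everywhere, with bounded values and bounded first and second derivatives. The bounds are uniform because only finitely many shapes occur. Step 2 of the algorithm returns $\Phi(\hat A_e)$, using one outgoing bond for each $\hat y_r$.

Now let $y=x|_{I_e}$. By (U1), the matrix $A_e^0=A_e(1-yy^{\mathrm T}/\|y\|^2)$ is within $O(\delta)$ of $A_e$. By (U2) it lies in $\mathcal K$, so $\Phi(A_e^0)$ gives the true ratios. Taylor's theorem and (C1) yield

$$\Phi(\hat A_e)=\Phi(A_e^0)+\Phi'(A_e)E_e+\varrho_e,\qquad(\mathbb E\|\varrho_e\|^2)^{1/2}\lesssim\delta+N^{-1}.\tag{C2}$$

In particular, $\hat y_r$ has mean squared error $O(N^{-1}+\delta^2)$.

*Joining the patches.* Fix $r$, and define

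$$\nu=e^{-\tau\mathcal L}\mathbf e_r,\qquad j=\int_0^\tau\nabla e^{-s\mathcal L}\mathbf e_r\,ds.$$

Since $\nabla^{\mathrm T}j=\mathbf e_r-\nu$, the error before clipping is

$$\hat\theta_r-\theta_r=\nu\cdot(\bar\theta-\theta)+j\cdot(Y-\nabla\theta).$$

The $\theta_s$ are independent with variances $O(\sigma^2)$. Apply (C1) to the linear part of (C2), and the triangle inequality in $L^2$ to the remainders. This gives

$$\mathbb E(\hat\theta_r-\theta_r)^2\lesssim\sigma^2\|\nu\|^2+\frac{\|j\|^2}{N}+\|j\|_1^2(\delta+N^{-1})^2.\tag{C3}$$

For the first term, $\|\nu\|^2=n^{-1}\sum_ke^{-2\tau\omega(k)}$. If $\tau=N\sigma^2$, the inequality $e^{-2t}\le1/(1+t)$ gives $\sigma^2\|\nu\|^2\le G$. If $\tau=\ell^2$, summing each coordinate separately gives $\|\nu\|^2\lesssim(L^{-1}+\ell^{-1})^D$, so $\sigma^2\|\nu\|^2\lesssim S$.

For the second term, $\tau\le N\sigma^2$ implies

$$\frac{\|j\|^2}N=\frac1{nN}\sum_{k\ne0}\frac{(1-e^{-\tau\omega(k)})^2}{\omega(k)}\le\frac1{nN}\sum_k\frac{2\tau}{1+\tau\omega(k)}\le2G.$$

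For the third term, $e^{-s\mathcal L}\mathbf e_r$ is the law of a random site. Each coordinate of its displacement is the difference of two independent Poisson variables of mean $s$, reduced modulo $L$. Shifting such a Poisson variable $K$ by one changes its law in $\ell_1$ by $\mathbb E|1-K/s|\le s^{-1/2}$. Convolution and reduction modulo $L$ cannot increase this distance. Thus $\|j\|_1\le2D\sqrt\tau$, and by (B2) the third term is $O(S+\sigma^2/N)=O(S+G)$.

Clipping cannot increase the error in $\hat\theta_r$. Finally, $\|\hat x_r-x_r\|\lesssim|\hat\theta_r-\theta_r|+\|\hat y_r-x_r/x_{r,1}\|$. ∎

## Appendix D: Strong on-site fields

We use Yarotsky's stability theorem in the form given by Bravyi, DiVincenzo and Loss [14, Theorem 1]. On a graph of maximum degree $d$, let

$$H=\sum_r\Delta_r|1\rangle\langle1|_r+\sum_eV_e,$$

where $\Delta_r\ge\Delta_*>0$ and $V_e$ acts on the two qubits of the edge $e$. If $\max_e\|V_e\|\le2^{-17}\Delta_*/d$, then the ground state is unique and the gap is at least $\Delta_*/2$.

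We also need the ground state to be locally polarised. Resetting qubit $r$ to $|0\rangle$ cannot lower its energy, so

$$\Delta_r\bigl\langle|1\rangle\langle1|_r\bigr\rangle\le2d\max_e\|V_e\|.\tag{D1}$$

For bounded $d$ and $\|V_e\|$, the marginal on any bounded set of sites is therefore within $O(\Delta_*^{-1/2})$ of the all-zero state in trace norm.

**Theorem 4.** In model (2), let $\Omega$ be a sufficiently large constant depending on $D$. Suppose the couplings lie in $[-2,2]$, every bond has norm at least $b/2$, and $v_r\in[1/4,2]$. Then every $H_u(x)$ has a unique ground state with gap at least $\Omega/4$. These states satisfy (U2) and (U3) with $R=R_0=1$.

*Proof.* Rotate each qubit to the eigenbasis of its control, and absorb the one-site terms of $H(c)$ into bonds. The stability theorem applies with $\Delta_*=\Omega/2$. Lemma 1(a) then gives (U3).

For (U2), use the rows $(u,P)$ with all $q$ settings and $P\in\{X_r,Y_r,Z_r\}$. They involve only $v_r$ and the vector $c^{(r)}$ of couplings that touch $r$. Let $B_r$ be their matrix on the coupling columns.

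First replace each ground state by the product state aligned with its controls. For uniformly random $u$, the signed axes at $r$ and its neighbours are independent and uniform. Pauli strings $P',P''$ on these sites therefore obey

$$\mathbb E_u\langle P'\rangle_u\langle P''\rangle_u=\mathbf 1[P'=P'']\,3^{-\mathrm{wt}(P')}.$$

Each term touching $r$ anticommutes with two of the three choices of $P$. For fixed $P$, distinct terms give distinct commutator strings, of weight at most two and with coefficients of modulus two. Hence $q^{-1}\|B_ry\|^2\ge\frac89\|y\|^2$ for the product states. By (D1), the true ground states satisfy $\|B_ry\|\ge\frac12\|y\|$ once $\Omega$ is large.

Since the true parameters solve the constraints, the rows at $r$ act on a general vector $y$ as

$$B_r\bigl(y^{(r)}-\mu_rc^{(r)}\bigr),$$

where $y^{(r)}$ is the coupling part and $\mu_r$ is the gain entry of $y$ at $r$ divided by $v_r$.

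Let $A_e$ stack the rows at the two ends $r,r'$ of a bond. Take $y$ in the hyperplane $\mu_r=0$, and put $t=\|A_ey\|$. Then $\|y^{(r)}\|\le2t$ and $\|y^{(r')}-\mu_{r'}c^{(r')}\|\le2t$. Restricting both inequalities to the shared bond gives $|\mu_{r'}|\,b/2\le4t$. Thus $\|y\|\lesssim t$ on a hyperplane, and the min–max principle gives (U2). ∎

**Corollary 1.** In the model of Section II E, take $\Omega$ as in Theorem 4. Assume (P), $\mathrm{Var}(v_r)=O(\sigma^2)$, $N\ge\sigma^{-2}$ and $0\le\delta\le\sigma$. The optimal MSE from exact ground states is $\Theta(G(N))$. The optimal worst-case MSE over sources satisfying (U1)–(U3), with the constants of Theorem 4, is $\Theta(G(N)+S(\delta))$.

*Proof.* Theorem 3, with $x_{r,1}=v_r$, gives the upper bounds, since $S(0)\le G$. Theorem 1 gives the lower bound $G$. For $S$, apply Theorem 2 to ground states. The parameters $e^\phi x$ stay within the ranges of Theorem 4, so that source satisfies (U1)–(U3). ∎

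## Appendix E: The Ising ring

**Theorem 5.** In model (3), let $g$ be a sufficiently large constant and $n\ge5$.

(a) The ground state determines $w\in[1/2,3/2]^n$ up to scale.

(b) Let $\varepsilon\le1/16$. Any measurement on $N$ copies that achieves infidelity at most $\varepsilon$ with probability $2/3$, for all $w$ with $\|w-\mathbf 1\|_\infty\le2\sqrt\varepsilon$, has $N\gtrsim n^3/\varepsilon$.

(c) For each $n$ there are a neighbourhood of $\mathbf 1$ and an $\varepsilon_0(n)>0$ such that $O(n^3/\varepsilon)$ copies suffice, with probability $2/3$, throughout that neighbourhood for $\varepsilon\le\varepsilon_0(n)$.

*Proof.* The stability theorem gives a uniform gap $\gamma$ on $[1/2,3/2]^n$.

(a) In the ground state of $H(w)$, define

$$\mu_r=\langle X_r+X_{r+1}\rangle,\quad\chi_r=\langle Z_{r-1}X_rZ_{r+1}\rangle,\quad d_r=\tfrac g2\langle Z_rZ_{r+1}-Y_rY_{r+1}\rangle.$$

For $P_r=Y_rZ_{r+1}+Z_rY_{r+1}$, the Pauli commutation relations give

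$$(Ay)_r:=\tfrac i2\langle[P_r,H(y)]\rangle=\mu_ry_r+\chi_ry_{r-1}+\chi_{r+1}y_{r+1}-d_r(y_{r-1}+2y_r+y_{r+1}).$$

By (D1), $\mu_r\ge1.9$ and $|\chi_r|\le0.01$ for large $g$. The equation $Aw=0$ then forces $d_r\ge0.92/6>0.15$. Both off-diagonal entries in each row of $A$ are therefore below $-0.14$.

Suppose $Ay=0$. Subtract a multiple of $w$ so that $y\ge0$ and some $y_r=0$. Row $r$ forces $y_{r\pm1}=0$, and repeating this gives $y=0$. Thus $\ker A$ is spanned by $w$. Any weights with the same ground state lie in this kernel.

(b) The energy current is

$$J_r=i[h_r,h_{r+1}]=g(Y_{r+1}Z_{r+2}-Z_rY_{r+1}).$$

Its sum is $g\sum_rY_r(Z_{r+1}-Z_{r-1})$. This is invariant under global rotations about the $X$ axis. It also commutes with $\sum_rZ_rZ_{r+1}$, because $(Z_{r+1}+Z_{r-1})(Z_{r+1}-Z_{r-1})=0$. Hence

$$\sum_{r,s}[h_r,J_s]=0.\tag{E1}$$

Take $f_r=\cos(2\pi r/n)$ and $w=\mathbf 1+tf$ with $|t|\le1/2$. Put $a_s=f_{s+1}-f_s$. Then $i[H(w),H(f)]=\sum_sa_sJ_s$, so

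$$B:=[H(w),[H(w),H(f)]]=-i\sum_{r,s}w_ra_s[h_r,J_s].$$

Expand $B$ in Pauli strings. There are $O(n)$ strings, each supported within four consecutive sites. Each receives contributions from $O(1)$ nearby pairs $(r,s)$, and by (E1) these would cancel if $w_ra_s$ were constant. Over those pairs, $w_ra_s$ varies by $O(n^{-2})$. Every coefficient is therefore $O(n^{-2})$, and Lemma 1(a) gives $\mathrm{Var}(B)\lesssim n^{-3}$.

In the eigenbasis of $H(w)$, we have $\langle m|B|\psi\rangle=\epsilon_m^2\langle m|H(f)|\psi\rangle$. Along the whole path,

$$\|\dot\psi\|^2=\sum_m\frac{|\langle m|B|\psi\rangle|^2}{\epsilon_m^6}\le\gamma^{-6}\,\mathrm{Var}(B)\lesssim n^{-3}.$$

The two weight vectors at $t=\pm2\sqrt\varepsilon$ make an angle $2\arctan\sqrt{2\varepsilon}>2\arcsin\sqrt\varepsilon$. No estimate has infidelity at most $\varepsilon$ with both. A successful learner thus distinguishes their ground states $\psi_\pm$, which requires

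$$\frac13\le\sqrt{1-|\langle\psi_+|\psi_-\rangle|^{2N}}\le\sqrt N\,\|\psi_+-\psi_-\|\lesssim\sqrt{N\varepsilon/n^3}.$$

(c) Estimate $A$ by $A+E$ as in Appendix C, and return the least right singular vector. By (a), the zero eigenvalue of $A^{\mathrm T}A$ is simple. Perturbation theory gives infidelity

$$\frac{\|A^+Ew\|^2}{\|w\|^2}+O_n(\|E\|^3),$$

where $A^+$ is the pseudoinverse and $O_n$ allows constants depending on $n$. By Lemma 1(a), the covariance matrix of $Ew$ has norm $O(1/N)$. The expected infidelity is therefore

$$O\Bigl(\frac{\|A^+\|_F^2}{nN}\Bigr)+O_n(N^{-3/2}).$$

At $w=\mathbf 1$, translation invariance gives $A=(d_1-\chi_1)\mathcal L$. Hence $\|A^+\|_F^2\lesssim\sum_{k\ne0}\omega(k)^{-2}\lesssim n^4$. Since $A$ has constant rank and is continuous in $w$, this bound persists on a neighbourhood of $\mathbf 1$. Markov's inequality completes the proof for sufficiently small $\varepsilon$. ∎
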